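# UNEVEN DAMPING: HOW SLOW MONOTONE POWER-MIRROR POLICY ITERATION CAN BE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Power-Mirror policy iteration, with exact evaluation and a fixed shift, improves at every step and converges in value whenever its statewise damping coefficients stay away from zero. We determine how far this guarantee can be strengthened to a rate. Consider finite MDPs with rewards in $[0,1]$, discount $\gamma$ and horizon $H=1/(1-\gamma)$, and let the coefficients lie in $[1-\delta,1]$ with $\delta\le1/2$. As $\varepsilon\to0$, the worst-case number of iterations needed for accuracy $\varepsilon$ is $\varepsilon^{-\Theta(1+\delta^2H)}$, with absolute constants in the exponent. Once $\delta^2H$ exceeds an absolute constant, there is a two-action MDP with $O(H)$ states on which an error of order $\delta H$ survives for $e^{\Omega(\delta^2H)}$ iterations. The damping rule responsible is memoryless: it shortens a step only when the step moves away from the behavior policy's preferred action. Shortening every step, or none, takes polynomially many iterations on the same MDP. We also show that a dimension-free $O(1/k)$ rate holds for all damping sequences in this range exactly when $\delta<1/H$. All results carry over to natural policy gradient with statewise step sizes.

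## 1 INTRODUCTION

Conservative policy iteration methods limit how far each update moves. The moving-anchor algorithm of the Power Mirror paper (Anonymous, 2027), called PMPI, does this in two ways. It reweights actions by a bounded power of their shifted advantages. It then mixes the result with the current policy, using a coefficient $\lambda_{k,s}$ that may depend on both the iteration and the state.

Theorem 3 of that paper proves monotone convergence to the best behavior-supported value whenever $\inf\lambda_{k,s}>0$. It gives no rate, and the paper's finite-iterate bounds depend on quantities measured along the run. Natural policy gradient (NPG) with a constant step size has a dimension-free $O(1/k)$ rate (Agarwal et al., 2021). One might therefore expect the same rate here, with coefficients in $[1/2,1]$ costing a factor of two.

**The question.** What rate follows from damping bounded away from zero? The expectation is right if the coefficients vary only across iterations or only across states. When they vary across both, their range changes the *exponent* of the rate.

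**Two scales.** Let the coefficients lie in $[1-\delta,1]$. The $O(1/k)$ rate is lost exactly at $\delta=1/H$. The exponent nevertheless stays bounded until $\delta$ reaches order $H^{-1/2}$. Beyond that scale it grows like $\delta^2H$.

**Caution is enough to cause the slowdown.** Our hard instance needs no adversarial schedule and no critic error. The algorithm takes full steps toward the action that the behavior policy prefers, and slightly shorter steps away from it. The MDP makes the advantage oscillate in sign, and this asymmetry turns the oscillation into a steady drift toward the wrong action.

Our contributions are: (i) dimension-free rates for PMPI under arbitrary damping bounded away from zero; (ii) the exact threshold for the $O(1/k)$ rate; and (iii) an exponential lower bound whose exponent matches (i) up to an absolute constant for $\delta\le1/2$. Related work and complete proofs follow the references.

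## 2 The damped update and its convergence exponent

Consider a finite MDP with rewards in $[0,1]$ and discount $0<\gamma<1$. Let every positive probability of the behavior policy $\pi_\beta$ be at least $w$. Write $V^\star_\beta$ for the optimal value among policies supported by $\pi_\beta$. Fix a power $p>1$ and a shift $b>H$, and set
$$\eta=H/b,\qquad \theta=(p-1)\eta .$$
The number $\theta$ plays the role of a step size.

PMPI starts from $\pi_0=\pi_\beta$. At state $s$, with expectations under $\pi_k(\cdot|s)$, it computes
$$z(a)=b+Q^{\pi_k}(s,a)-V^{\pi_k}(s),\qquad m=(\mathbb E z^p)^{1/p},\qquad R=\mathbb E(z/m)^{p-1},$$
and updates
$$r(a)=(z(a)/m)^{p-1}+1-R,\qquad \pi_{k+1}(a|s)=\pi_k(a|s)\big(1-\lambda_{k,s}+\lambda_{k,s}r(a)\big). \tag{1}$$
Throughout, $\lambda_{k,s}\in[\lambda,1]$ with $\lambda=1-\delta>0$.

We use the improvement identity of Anonymous (2027). Jensen's inequality gives $m\ge b$ and $R\le1$. Since $\mathbb E[rz]=m+b(1-R)$, the expected advantage of the new policy is $G_k(s)=\lambda_{k,s}(m-bR)\ge0$. Hence
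$$V^{\pi_{k+1}}(s)-V^{\pi_k}(s)=\big[(I-\gamma P^{\pi_{k+1}})^{-1}G_k\big](s)\ge\lambda_{k,s}(m-b)\ge0. \tag{2}$$

We measure the relative error $\mathcal E_k=\|V^\star_\beta-V^{\pi_k}\|_\infty/H$.

**Definition 1** (Convergence exponent). Fix $p,b,\gamma,\lambda$. Let $\alpha^\star$ be the infimum of all $\alpha>0$ with the following property. For every $w>0$ there is a constant $C$ such that $\mathcal E_k\le C(k+1)^{-1/\alpha}$ for all $k$, all finite MDPs, all behavior policies as above, and all damping sequences in $[\lambda,1]$.

Thus $\alpha^\star$ is the exponent of $1/\varepsilon$ in the worst-case iteration count.

## 3 Dimension-free rates under arbitrary damping

**Theorem 1** (Rates for damped PMPI). *Let $M=1+\log(1/w)/\theta$.*

*(a) If $\lambda_{k,s}$ depends only on $k$, or only on $s$, then*
$$\mathcal E_k\le\frac{HM}{(1-\eta)\,\lambda\,(k+1)} .$$

*(b) If $\lambda>\gamma$, then every damping sequence satisfies*
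$$\mathcal E_k\le\frac{M}{(1-\eta)(\lambda-\gamma)(k+1)} .$$

*(c) Let $q>1+H(\log\lambda)^2/8$ and $\chi=\gamma\exp\big(\frac{(\log\lambda)^2}{8(q-1)}\big)$. Then $\chi<1$, and every damping sequence satisfies*
$$\mathcal E_k\le\frac1{1-\eta}\left(\frac{M}{\lambda(1-\chi)(k+1)}\right)^{1/q}.$$

Part (a) includes undamped PMPI. In part (c), for $\lambda<1$, the choice $q=1+H(\log\lambda)^2/4$ gives $1-\chi\ge1/(4H)$.

**Why the NPG proof is not enough.** That proof sums the changes in the log-probability of an optimal action, which for NPG are linear in its advantage apart from normalization. For PMPI the corresponding bound is concave in the advantage, so negative advantages weigh more than positive ones. We remove the concavity by a logarithmic change of the value gap. Uneven damping also prevents cancellation between successive states. We handle this by weighting each iteration with a power of its own value gap. Both steps rely on the monotonicity (2).

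## 4 Cautious damping and exponential slowdown

Our examples have two actions. Action $0$ has behavior probability $1-w\ge1/2$, and action $1$ has probability $w$. The *cautious rule* is
$$\lambda_{k,s}=\begin{cases}\lambda,&\text{if the proposed step lowers the probability of action }0,\\ 1,&\text{otherwise.}\end{cases} \tag{3}$$

**Theorem 2** (Threshold for the $1/k$ rate). *Fix $p,b,\gamma$.*

*(a) For $w\le1/4$ and every sufficiently large $k$, there is a one-state MDP on which every damping sequence has $\mathcal E_k\ge H\log(1/w)/(8\theta k)$.*

*(b) If $\lambda\le\gamma$, then under the cautious rule $\sup_k(k+1)\mathcal E_k$ is unbounded over two-action MDPs with uniform behavior policy.*

The rate in Theorem 1(a) therefore has the right order in $k$, and the condition in Theorem 1(b) cannot be relaxed. Our main result shows how severe the failure becomes.

**Theorem 3** (Exponential lower bound). *There are absolute constants $c,C_0,\kappa>0$, and a constant $c_p>0$ depending only on $p$, for which the following holds. Suppose $b>H$, $\delta\le1/2$ and $\delta^2H\ge C_0$. For every integer $N\ge1$ there is a two-action MDP with at most $2N+4$ states and $w=\kappa/H$ on which the cautious rule gives*
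$$\mathcal E_k\ge c_p\,\delta\,e^{-3N/H}\qquad\text{for all }k<e^{c\delta^2N}. \tag{4}$$

Fix $p,\eta,\delta$ and take $N=\lceil H\rceil$. A constant fraction of the value range is then missed for $e^{\Omega(H)}$ iterations. By Theorem 1(a), using $\lambda_{k,s}\equiv1$ or $\lambda_{k,s}\equiv\lambda$ on the same MDP reaches relative error $\varepsilon$ in $O(H\log H/\varepsilon)$ iterations.

**How the construction works.** The main states form a chain, and state $j$ keeps its wrong action until a time $T_j$. Auxiliary *clock* states switch at prescribed times. They shape the two action values of each main state into interlaced staircases of relative step width $\sigma$.

The advantage then alternates in sign with relative size of order $\sigma$. Its signed average over time is only of order $\sigma^2$, but rule (3) extracts a drift of order $\delta\sigma$. Taking $\sigma$ proportional to $\delta$ gives $T_j\ge(1+\Omega(\delta^2))T_{j-1}$. Apart from a bounded start-up loss, the error shrinks by only a factor $1-O(1/H)$ per state. Main states in turn drive new clocks, so the construction sustains itself.

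## 5 The worst-case exponent and natural policy gradient

**Corollary 1** (Order of the exponent). *There is an absolute constant $c'>0$ such that, for all $p>1$, $b>H$ and $0\le\delta\le1/2$,*
$$c'\,(1+\delta^2H)\le\alpha^\star\le1+\delta^2H/4 .$$

The same phenomenon occurs for exponential reweighting.

**Corollary 2** (Statewise step sizes in NPG). *Fix $\theta>0$ and replace (1) by*
$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(\lambda_{k,s}\,\theta\,Q^{\pi_k}(s,a)/H\big).$$
*Theorems 1–3 and Corollary 1 remain true, with the factors $1-\eta$ deleted and with $c_p$ depending on $\theta$ instead of $p$.*

Equivalently, suppose NPG uses a constant step size and a critic that rescales the true advantages, at each state and iteration, by a factor in $[0.99,1]$. This critic ranks all actions correctly and every step improves the policy. Convergence can still take time exponential in $H$.

## 6 Limitations and Conclusion

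Our results concern exact tabular updates with a fixed shift. They are worst-case statements, and the hard MDP grows as the target accuracy shrinks. The two bounds on $\alpha^\star$ differ by an absolute factor, and we do not match them for $\delta>1/2$. The constant $C_0$ in our proof is very large, so Theorem 3 makes no prediction at commonly used discounts.

Within this scope, the convergence theorem for PMPI can be given a dimension-free polynomial rate. Under that theorem's hypotheses, the degree of the polynomial must grow linearly with the horizon. A horizon-free degree is restored by sharing the damping across states, freezing it in time, or keeping its relative variation within $O(H^{-1/2})$.

## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been machine-checked, and no experiments were run.

# Appendix

## A Background and related work

**Mirror-descent rates.** Dimension-free $O(1/k)$ rates are known for NPG and policy mirror descent (Agarwal et al., 2021; Lan, 2023; Xiao, 2022). Our proof begins with their telescoping argument, which goes back to Even-Dar et al. (2009). Barua & Khodadadian (2026) prove a matching $1/\varepsilon$ iteration lower bound for constant-step NPG in finite-horizon MDPs. Theorem 2(a) is an elementary bound of the same kind, included for completeness.

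**Multiplicative and unevenly weighted updates.** At $p=2$, update (1) is close to the rule $\pi(1+\text{step}\times\text{advantage})$ of Asad et al. (2025). Their linear rate for MDPs depends on action gaps and probabilities along the run, whereas Theorem 1 involves neither. Laroche & Tachet des Combes (2021) prove convergence for policy updates with general time-varying state weights. We are not aware of earlier work showing that a bounded variation of such weights determines the exponent of the rate.

**Exponential lower bounds.** The closest lower bound is that of Li et al. (2023) for softmax policy gradient. We borrow from them the idea of a chain in which each state waits for its predecessor. Their algorithm's effective step size contains the action probability and so can become arbitrarily small. In Theorem 3, all effective step sizes agree within a factor $1+O(\delta)$, and the evenly damped algorithm is fast. The interlaced staircases and the clocks are what make a slowdown possible in this regime.

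## B Proofs

### B.1 A linear inequality for the transformed value gap

We use Abel summation in the following form. If all partial sums of $(x_k)$ are at most $B\ge0$, and $(\omega_k)$ is nonnegative and nonincreasing, then all partial sums of $(\omega_kx_k)$ are at most $\omega_0B$.

Let $P^\star$ be the transition matrix of a deterministic support-optimal policy. Put
$$\Delta_k=V^\star_\beta-V^{\pi_k},\qquad\Phi(x)=-b\log(1-x/b),\qquad u_k=\Phi(\Delta_k),\qquad U=\frac H{1-\eta}.$$
Then $0\le\Delta_k\le u_k\le U$. By (2), both $\Delta_k$ and $u_k$ are nonincreasing in $k$.

**Lemma 1.** *For every state $s$ and every $t$,*
$$\sum_{k<t}\lambda_{k,s}\,(u_k-\gamma P^\star u_k)(s)\le UM. \tag{5}$$

*Proof.* Let $a^\star$ be the optimal action at $s$. Its advantage is $A_k=(\Delta_k-\gamma P^\star\Delta_k)(s)$. Concavity of the logarithm and $R\le1$ give
$$\log\frac{\pi_{k+1}(a^\star|s)}{\pi_k(a^\star|s)}\ge\lambda_{k,s}\log r(a^\star)\ge\lambda_{k,s}(p-1)\Big[\log\Big(1+\frac{A_k}b\Big)-\frac{m-b}b\Big].$$
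The left side sums to at most $\log(1/w)$. By (2), the terms $\lambda_{k,s}(m-b)$ sum to at most $H$. Therefore
$$\sum_{k<t}\lambda_{k,s}\,b\log(1+A_k/b)\le\frac{b\log(1/w)}{p-1}+H=HM. \tag{6}$$

Since $\Phi$ is convex and $\Phi(0)=0$, we have $\Phi(\gamma P^\star\Delta_k)\le\gamma P^\star u_k$. Hence
$$(u_k-\gamma P^\star u_k)(s)\le b\log\Big(1+\frac{A_k}{b-\Delta_k(s)}\Big)\le\frac b{b-\Delta_k(s)}\;b\log\Big(1+\frac{A_k}b\Big).$$
The last step uses $\vartheta\log(1+x)\le\log(1+\vartheta x)$ for $\vartheta\in(0,1]$ and $x>-1$. The weights $b/(b-\Delta_k(s))$ are nonincreasing and at most $1/(1-\eta)$. Abel summation applied to (6) proves (5). ∎

### B.2 Proof of the dimension-free rates

**Parts (a) and (b).** If the coefficients equal $\lambda_k$ at all states, Lemma 1 shows that $W=\sum_{k<t}\lambda_ku_k$ satisfies $W\le\gamma P^\star W+UM$. Thus $\lambda t\,u_{t-1}\le W\le HUM$.

In the other cases take $W=\sum_{k<t}u_k\ge t\,u_{t-1}$. Coefficients depending only on $s$ give $W\le\gamma P^\star W+UM/\lambda$. General coefficients give $\lambda W\le\gamma P^\star W+UM$. Taking maxima over states and dividing by $H$ proves both parts.

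**Part (c).** We have $\chi<1$ because $\gamma\le e^{-1/H}$. Put $q'=q/(q-1)$. We first claim that every random variable $\Lambda\in[\lambda,1]$ satisfies
$$(\mathbb E\Lambda^{q'})^{1/q'}\le(\chi/\gamma)\,\mathbb E\Lambda. \tag{7}$$
As in the proof of Hoeffding's lemma (Hoeffding, 1963), $\phi(x)=\log\mathbb E\Lambda^x$ has $\phi''\le(\log\lambda)^2/4$. So $\phi(x)-x\phi(1)-x(x-1)(\log\lambda)^2/8$ is concave. It vanishes at $0$ and $1$, and is therefore nonpositive at $q'>1$. This is (7).

Let $Z=\max_s(\sum_{k<t}u_k(s)^q)^{1/q}$, attained at $s$, and assume $Z>0$. Write $v_k=\gamma P^\star u_k(s)$. Minkowski's inequality gives $(\sum_{k<t}v_k^q)^{1/q}\le\gamma Z$. Abel summation of (5) with weights $u_k(s)^{q-1}$ gives
$$\sum_{k<t}\lambda_{k,s}u_k(s)^q\le\sum_{k<t}\lambda_{k,s}u_k(s)^{q-1}v_k+U^qM .$$
Let $\Lambda$ equal $\lambda_{k,s}$ with probability $u_k(s)^q/Z^q$. The left side is $Z^q\,\mathbb E\Lambda$. By Hölder's inequality and (7), the sum on the right is at most
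$$Z^{q-1}(\mathbb E\Lambda^{q'})^{1/q'}\gamma Z\le\chi Z^q\,\mathbb E\Lambda .$$
Hence $\lambda(1-\chi)Z^q\le U^qM$. Finally, $t\|\Delta_{t-1}\|_\infty^q\le Z^q$. ∎

### B.3 Two-action dynamics

At a two-action state, define the normalized shortfalls, their difference, and the log-odds:
$$e(k)=1-\frac{V^{\pi_k}(s)}H,\quad f_a(k)=1-\frac{Q^{\pi_k}(s,a)}H,\quad d=f_0-f_1,\quad y_k=\log\frac{\pi_k(1|s)}{\pi_k(0|s)} .$$
Thus $e=\pi_k(0)f_0+\pi_k(1)f_1$, and $e$ is nonincreasing by (2). Rule (3) damps exactly when $d>0$.

**Lemma 2.** *There is $C_p\ge p$, depending only on $p$, such that $|d(k)|\le1/C_p$ implies*
$$y_{k+1}-y_k=\theta\mu_kd(k),\qquad|\mu_k/\lambda_{k,s}-1|\le C_p|d(k)| .$$

*Proof.* The numbers $z(0)/b$, $z(1)/b$ and $m/b$ lie within $|d|$ of $1$, and $z(1)-z(0)=b\eta d$. The mean-value theorem gives $r(1)-r(0)=\theta d\,(1+O_p(|d|))$. The two damped ratios in (1) lie on either side of $1$ and differ by $\lambda_{k,s}(r(1)-r(0))$. Their logarithms therefore differ by this amount times $1+O_p(|d|)$. ∎

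Our MDPs use four kinds of states.

- The *goal* is absorbing with reward $1$, so $e=0$.
- The *trap* is absorbing with reward $0$, so $e=1$.
- A *seed with gap $\zeta$* is absorbing, with rewards $1-\zeta$ and $1$ for actions $0$ and $1$. There $e=\zeta\pi_k(0)$ and $d=\zeta/H$.
- Every other state has reward $1$ and moves only to previously built states. There $f_a=\gamma\sum_{s'}P(s'|s,a)e_{s'}$.

We specify a state of the last kind by giving $f_0$ and $f_1$. A constant term is realized by moving to the trap, and unused probability goes to the goal. Action $1$ will never lead to the trap. Hence $V^\star_\beta=H$ outside the trap, and $\mathcal E_k\ge e(k)$ at every such state. Adding a state does not change the dynamics at earlier states.

### B.4 Proof of the threshold theorem

**Part (a).** Use a seed with gap $\zeta=H\log(1/w)/(4\theta k)$, which is at most $1/C_p$ for large $k$. Initially $y_0\le-\frac12\log(1/w)$, and each step adds at most $2\theta\zeta/H$. So $y_k\le0$ and $e(k)\ge\zeta/2$.

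**Part (b).** Fix $\epsilon\in(0,1)$. Suppose a state has $e\le\epsilon/C_p$ throughout and $\theta\gamma\sum_{k<t}e(k)\ge x$ for some finite $t$. The goal qualifies with $x=0$.

Add a state with $f_1=\gamma e$ and a small constant $f_0=g>0$. Its shortfall $e'$ is also at most $\epsilon/C_p$. By Lemma 2 and (3), each increment of its log-odds is at most $\theta[(1+\epsilon)g-(1-\epsilon)\gamma e(k)]$. Since $y_0=0$, for small enough $g$ we get
$$y_t\le\epsilon-(1-\epsilon)x .$$
Every increment is also at most $\theta\lambda(1+\epsilon)g$, and $e'(k)\ge g/(1+e^{y_k})$. Comparing the sum with an integral gives
$$\theta\gamma\sum_{k\ge t}e'(k)\ge\frac{\gamma}{\lambda(1+\epsilon)}\log(1+e^{-y_t}).$$
Because $\lambda\le\gamma$, the new state satisfies our supposition with
$$x'=(1-\epsilon)\log\big(1+e^{(1-\epsilon)x-\epsilon}\big).$$

At $\epsilon=0$, the $n$th iterate of this map from $0$ is $\log(n+1)$. By continuity, taking $n$ large and then $\epsilon$ small makes $-y_t$ arbitrarily large at the last state. That state has $y_k\le0$, and hence $e'(k)\ge g/2$, for $t\le k\le t+|y_t|/(2\theta g)$. Therefore $\sup_k(k+1)\mathcal E_k\ge|y_t|/(4\theta)$. ∎

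### B.5 Proof of the exponential lower bound

**Parameters.** Set
$$\sigma=\frac\delta{32},\quad\nu=\frac{\kappa\sigma^2}4,\quad\rho=\sqrt\kappa\,\sigma^2,\quad w=\frac\kappa H,\quad\ell=\log\frac1w,\quad\zeta=\frac\delta{4C_p}.$$
Below, $O(\cdot)$ hides absolute constants that do not depend on $\kappa$ or on the stage of the construction. We first choose $\kappa$ small. We then choose $C_0$ so that $\nu H$ exceeds any required absolute constant. In particular $\ell\ge50$ and $\gamma\ge0.9$.

Every state will have $|d|\le\zeta$. Lemma 2 and (3) then give
$$y_{k+1}-y_k=\theta\,\Gamma_k(d(k)),\qquad\Gamma_k(x)=(1-\delta/2)x-\omega_k\delta|x|,\qquad\omega_k\in[\tfrac14,\tfrac34]. \tag{8}$$
Both slopes of $\Gamma_k$ lie in $[3/8,9/8]$.

Extend all sequences to real times by rounding down, and let $Y(t)=\int_0^t\Gamma_u(d(u))\,du$. Then $y_k=y_0+\theta Y(k)$. The *switching time* of a state is the first integer $k$ with $Y(k)>0$. We use two observations:
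$$Y(k)\le0\ \Longrightarrow\ \pi_k(1)\le w\ \Longrightarrow\ |e(k)-f_0(k)|\le w|d(k)|, \tag{9}$$
and, if $T'$ is an integer with $Y(T')\ge0$ and $d\ge h/3$ from time $T'$ on,
$$\pi_k(0)\le e^{-y_k}\le w^{-1}\exp\big(-\theta h(k-T')/8\big)\qquad(k\ge T'). \tag{10}$$

**Invariants.** We build main states $0,\dots,N$ with shortfalls $e_j,f_{j,a}$ and switching times $T_j$. Their heights are
$$h_0=\frac\zeta{1000},\qquad h_j=\gamma e^{-\iota_j}h_{j-1},\qquad\iota_j=\frac1H+48\nu\frac{T_0}{T_{j-1}}\le49\nu .$$
We prove the following by induction.

- **(I1)** $(1+\nu)T_{j-1}\le T_j\le(1+\rho/2)T_{j-1}$ for $j\ge1$.
- **(I2)** $|f_{j,0}/h_j-1|\le\kappa$ always, and $|e_j(k)-f_{j,0}(k)|\le1000wh_j$ for $k<T_j$.
- **(I3)** $e_j(k)\le h_jw^{k/T_j}$ for integers $k\ge(1+\nu)T_j$.

By (I2) and monotonicity, $e_j\le1.1h_j$ always, and $e_j\ge0.9h_j$ before $T_j$.

The base case will give $T_0\ge40H\ell/(\theta\zeta)$. Since $\theta\zeta\le1$, this implies $\nu T_0\ge1$. Once the lower bounds in (I1) are known up to index $j$, summing a geometric series gives
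$$h_j\ge e^{-49-3j/H}h_0,\qquad T_j\ge e^{\nu j/2}T_0,\qquad\theta h_jT_j\nu\ge48\ell. \tag{11}$$
The third inequality follows from the first two because $\nu H$ is large.

Suppose in addition that $d\ge h_j/3$ at main state $j$ from $T_j$ on. For $k\ge(1+\nu)T_j$ we have $k-T_j\ge\nu k/2$, so (10) and (11) give
$$\pi_k(0)\le w^{3k/T_j-1}\le w^{1+k/T_j}. \tag{12}$$

**Base case.** Take a seed with gap $\zeta$ and shortfall $e_*$, and put $t_*=H\ell/(\theta\zeta)$. By (8),
$$e_*(k)\ge\zeta/2\ \text{ for }k\le t_*/2,\qquad e_*(k)\le\zeta w^{3k/(8t_*)-1}\ \text{ for all }k .$$
Main state $0$ has $f_0=h_0$ and $f_1=\gamma e_*$. It satisfies
$$Y(t)\le\tfrac98h_0t-\tfrac3{32}\zeta\min\{t,t_*/2\},$$
which is nonpositive for $t\le40t_*$. Thus $T_0\ge40t_*$, and $T_0$ is finite because $e_*\to0$. Observation (9) gives (I2).

For $k\ge T_0$ we have $e_*(k)\le1000h_0w^{14k/T_0}\le\frac12h_0w^{k/T_0}$. Hence (12) applies, and $e_0\le h_0\pi_k(0)+e_*$ gives (I3).

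**Ideal staircases.** Let $\tau_n=(1+\sigma)^nT_0$. For $n\ge1$ let $J_n=\tau_n-\tau_{\max\{n-2,0\}}$, and define
$$S_j(t)=\sum_{n\ge1,\ n\equiv j\ (\mathrm{mod}\ 2)}J_n\mathbf 1\{t\ge\tau_n\}\in[0,t].$$
The difference $D=S_{j-1}-S_j$ vanishes before $\tau_1$. On $[\tau_n,\tau_{n+1})$ it equals $\pm\sigma\tau_{n-1}$, with alternating signs. The areas $\sigma^2\tau_{n-1}\tau_n$ of these blocks increase, so
$$\Big|\int_0^tD\Big|\le\sigma^2t^2 .$$
Also $\sigma u/2\le|D(u)|\le\sigma u$ for $u\ge\tau_1$. For $t\ge\tau_1$ it follows that $\frac\delta4\int_0^t|D|\ge2\sigma^2(t^2-\tau_1^2)$. Hence, for all $t\ge0$ and any coefficients $\omega_k$ in (8),
$$-O(\sigma^2)t^2\le\int_0^t\Gamma_u(D(u))\,du\le-\sigma^2t^2+2\sigma^2\tau_1t. \tag{13}$$

**Clocks.** Assume main states $0,\dots,j-1$ satisfy the invariants. For each $n\ge1$ with $\tau_n\le T_{j-1}$, let $i\le j-1$ be the index with $T_{i-1}<\tau_n\le T_i$. Clock $n$, built once, has $f_1=\gamma e_i$ and a constant $f_0=g_n$, chosen as follows.

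The number $Y(T_i)$ is continuous in $g_n$, because the damping jumps only at $d=0$, where the step vanishes. It is nonpositive when $g_n=\min_{k<T_i}f_1(k)$ and nonnegative when $g_n=\max_{k<T_i}f_1(k)$. Choose $g_n$ between these values with $Y(T_i)=0$. Then $h_i/2\le g_n\le2h_i$.

The difference $d=g_n-\gamma e_i$ is nondecreasing. Therefore $Y\le0$ up to $T_i$ and $Y\ge0$ afterwards. Let $\hat e_n$ be the clock's shortfall divided by $g_n$. By (9), $|\hat e_n-1|\le4w$ up to $T_i$, and so $\hat e_n\le1+4w$ always.

From time $\lceil(1+\nu)T_i\rceil$ on, (I3) gives $f_1\le wh_i$ and $d\ge h_i/3$. Then (10) and (11) give $\hat e_n(t)\le3w$ for real $t\ge(1+4\nu)T_i$. By (I1), $(1+4\nu)T_i\le(1+\rho)\tau_n$. Altogether,
$$\big|\hat e_n(t)-\mathbf 1\{t<\tau_n\}\big|\le4w+\mathbf 1\{\tau_n\le t\le(1+\rho)\tau_n\}. \tag{14}$$

**The next main state.** Write $T=T_{j-1}$. Define state $j$ by
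$$f_{j,1}=\gamma e_{j-1},\qquad f_{j,0}=h_j\Big(1-\frac{\kappa\tilde S_j}T\Big),\qquad\tilde S_j=\sum_{n\ge1,\ n\equiv j\ (\mathrm{mod}\ 2),\ \tau_n\le T}J_n(1-\hat e_n).$$
Action $0$ moves to clock $n$ with probability $\kappa h_jJ_n/(\gamma g_nT)\le2\kappa J_n/T$. It moves to the trap with a probability in $[0,h_j/\gamma]$. These probabilities sum to less than $1$, so the state is well defined. Since $-4wT\le\tilde S_j\le T$, the first part of (I2) holds. Moreover $|d|\le2h_j$.

Let $E(t)=\sum_{n\ge1}J_n\mathbf 1\{\tau_n\le t\le(1+\rho)\tau_n\}$. Then $\int_0^tE\le2\rho t^2$, and (14) gives
$$|\tilde S_j(t)-S_j(t)|\le4wT_{j-1}+E(t)\qquad\text{for }t\le(1+\rho)T_{j-1}. \tag{15}$$
The term $E$ also covers any step with $T_{j-1}<\tau_n\le t$, which $\tilde S_j$ omits. With the conventions $T_{-1}=T_0$ and $\tilde S_0=0$, the formula for $f_{j,0}$ and (15) hold for $j=0$ too.

**The state stays wrong until $T$.** Fix $t<T$. By (I2) for state $j-1$,
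$$\frac{d(t)}{\gamma h_{j-1}}=-(1-e^{-\iota_j})\frac{f_{j,0}}{h_j}+\kappa\Big(\frac{\tilde S_{j-1}}{T_{j-2}}-\frac{\tilde S_j}T\Big)+O(w).$$
Apply (15) at indices $j$ and $j-1$, using $1\le T/T_{j-2}\le1+\rho/2$. Since $w\le\kappa\iota_j$, the $O(w)$ terms can be absorbed into the first term. We obtain
$$\frac{d(t)}{\gamma h_{j-1}}=-L(t)+\frac\kappa T\Big(D(t)+O\big(E(t)+\rho t\big)\Big),\qquad\frac{\iota_j}2\le L(t)\le2\iota_j. \tag{16}$$

Now apply $\Gamma$, which is positively homogeneous with slopes in $[3/8,9/8]$, and integrate. By (13), for $t\le T$,
$$\frac{Y(t)}{\gamma h_{j-1}}\le-\frac3{16}\iota_jt+\frac\kappa T\big(-\sigma^2t^2+2\sigma^2\tau_1t+O(\rho)t^2\big)\le-\frac{2\nu t^2}T. \tag{17}$$
The last step uses $\frac3{16}\iota_j\ge\frac94\kappa\sigma^2T_0/T\ge2\kappa\sigma^2\tau_1/T$ and $O(\rho)\le\sigma^2/2$. In the same way, (16) and the lower bound in (13) give
$$Y(T)\ge-O(\nu)h_jT. \tag{18}$$

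**The state switches slightly later.** By (17), $Y(T)\le-2\nu\gamma h_{j-1}T$. The slope of $Y$ never exceeds $\frac98f_{j,0}\le2\gamma h_{j-1}$. So $Y\le0$ up to time $(1+\nu)T$, which proves the lower bound in (I1).

Between $T$ and $\lceil(1+\nu)T\rceil$, the function $Y$ falls by at most $O(\nu)h_jT$. After that, (I3) for state $j-1$ gives $d\ge h_j/3$, so $Y$ rises by at least $h_j/8$ per step. With (18) and $\nu T\ge1$, this yields $T_j\le(1+O(\nu))T$. Since $\nu/\rho=\sqrt\kappa/4$, the upper bound in (I1) follows. Observation (9) completes (I2).

Finally, let $k\ge(1+\nu)T_j$. Then $k/T\ge k/T_j+\nu$. By (12) and (I3) for state $j-1$,
$$e_j(k)\le2h_j\pi_k(0)+\gamma e_{j-1}(k)\le h_jw^{k/T_j}\big(2w+e^{\iota_j-\nu\ell}\big).$$
The bracket is at most $2w+e^{-\nu}\le1$, because $\iota_j\le49\nu$, $\ell\ge50$ and $4w\le\nu$. This proves (I3) and closes the induction.

**Conclusion.** For all $k<T_N$, (11) gives
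$$\mathcal E_k\ge e_N(k)\ge0.9h_N\ge c_p\delta e^{-3N/H},\qquad\text{and}\qquad T_N\ge e^{\nu N/2}.$$
Here $\nu$ is an absolute multiple of $\delta^2$, which proves (4). Since $\rho<\sigma$, each interval $(T_{i-1},T_i]$ contains at most one $\tau_n$. The MDP therefore has $N+1$ main states, at most $N$ clocks, the seed, the goal and the trap. ∎

### B.6 Proofs of the corollaries

**Corollary 1.** For $\delta\le1/2$ we have $(\log\lambda)^2\le2\delta^2$, so Theorem 1(c) gives the upper bound. Theorem 2(a) gives $\alpha^\star\ge1$, which suffices when $\delta^2H<C_0$. Otherwise apply (4) at $k=\lceil e^{c\delta^2N}\rceil-1$ and let $N\to\infty$. The behavior probability $w$ does not depend on $N$, so $\alpha^\star\ge c\delta^2H/3$. ∎

**Corollary 2.** Fix a state. Write $\vartheta=\lambda_{k,s}\theta/H$, let $A$ be the advantage function of $\pi_k$, and put $Z_k=\mathbb E_{\pi_k}e^{\vartheta A}$. The expected advantage $G_k$ of the new policy satisfies
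$$0\le\log Z_k=\vartheta G_k-\mathrm{KL}(\pi_{k+1}\|\pi_k)\le\vartheta G_k .$$
Thus $G_k\ge0$, values increase monotonically, and $\sum_kG_k\le H$. Summing the identity
$$\log\frac{\pi_{k+1}(a^\star|s)}{\pi_k(a^\star|s)}=\vartheta A(a^\star)-\log Z_k$$
gives (5) with $u_k=\Delta_k$ and $U=H$. Lemma 2 holds exactly with $\mu_k=\lambda_{k,s}$, and we may replace $C_p$ by $1+\theta$. The remaining proofs use only monotonicity, continuity of the update, (5) and Lemma 2. ∎
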